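\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\nnz}{nnz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathcal N}

\begin{document}

\title{\bf The Sparsest Two-Sided Multipliers\\ for Gaussian Elimination with No Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Gaussian elimination with no pivoting} can be applied to any nonsingular $n\times n$ matrix $A$ after pre-processing $A\rightarrow FAH$ with suitable random multipliers, chosen independently of $A$. How many nonzero entries do $F$ and $H$ need if divisions by 0 are to be unlikely for every real input? We prove that the answer is $2n\log^*n\pm O(n)$ in total, where $\log^*$ is the iterated logarithm. The lower bound holds over any field and already for permutation matrices $A$. The multipliers that attain it are likely to lie within distance $1/2$ of the identity matrix. They also support numerical elimination: if the condition number of $A$ is at most polylogarithmic in $n$, then all leading blocks of $FAH$ are likely to have condition numbers $n^{O(1)}$. With $O(n\log\log n)$ nonzero entries we reach the same conclusion for all real inputs having polynomial condition numbers. The results are asymptotic, and our constants are large.
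\end{abstract}

\section{Introduction}\label{sintro}

\subsection{Gaussian elimination with sparse multipliers}

Gaussian elimination with no pivoting\footnote{We abbreviate this to {\em GENP} and adopt the terminology of \cite{PZ15}.} is {\em safe}, that is, free of divisions by 0, exactly when all square leading blocks of its input are nonsingular. It is {\em numerically safe} if they are also well-conditioned, which for us means that their condition numbers are polynomial in $n$. Random pre-processing $A\rightarrow FAH$ is {\em universally safe} if it is likely to make GENP safe for each nonsingular matrix $A$.

Pan and Zhao \cite{PZ15} prove universal safety for Gaussian and Gaussian circulant multipliers, both of which are dense. They also show that any well-conditioned multiplier suits the average input, and on this basis they propose and test several sparse families. For sparse inputs, however, they warn that a sparse multiplier easily leaves a leading block singular, and they recommend dense structured multipliers as the more reliable choice \cite[Section 4.4]{PZ15}. This leads to the following question.

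\medskip
{\em How sparse can a universally safe pair of multipliers be, and can such a sparse pair be numerically safe as well?}
\medskip

Write $\nnz(W)$ for the number of nonzero entries of a matrix $W$. Write $T_0=1$, $T_{\nu+1}=\exp(T_\nu)$, and $\log^*n=\min\{\nu:~T_\nu\ge n\}$.

\subsection{Contribution: a lower bound on the number of nonzero entries}

\begin{theorem}\label{thlow}
Let $n$ be sufficiently large. Let $(F,H)$ be a random pair of $n\times n$ matrices over any field, with any joint distribution such that always
$$\nnz(F)+\nnz(H)\le 2n\log^*n-11n.$$
Then for some permutation matrix $P$, GENP applied to $FPH$ is safe with a probability at most $n^{-1/3}$.
\end{theorem}

In particular no pair of multipliers having $O(n)$ nonzero entries is universally safe, however we randomize the positions and values of these entries.

\subsection{Contribution: universal pre-processing that attains the bound}

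\begin{theorem}\label{thup}
There is an absolute constant $C$ such that the following claims hold for all sufficiently large $n$.

(i) There are random real $n\times n$ matrices $F$ and $H$, each always having at most $n\log^*n+Cn$ nonzero entries, with the following property. For any nonsingular real $n\times n$ matrix $A$, having condition number $\kappa$, with a probability at least $1-1/n$ we have $\|F-I_n\|\le 1/2$, $\|H-I_n\|\le 1/2$, and all leading blocks $(FAH)_{k,k}$ are nonsingular and satisfy
\begin{equation}\label{eqmain}
\|((FAH)_{k,k})^{-1}\|\le n^{C(1+\ln\kappa/\ln\ln n)}\,\|A^{-1}\|,\qquad k=1,\dots,n.
\end{equation}

(ii) If we allow $Cn\ln\ln n$ nonzero entries, then the same holds with the right-hand side of (\ref{eqmain}) replaced by $(n\kappa)^C\|A^{-1}\|$.
\end{theorem}

Since $\|FAH\|\le 4\|A\|$ on this event, the two theorems together imply the following result.

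\begin{corollary}\label{comain}
The least total number of nonzero entries in a universally safe pair of real multipliers is $2n\log^*n\pm O(n)$. The answer is the same if we also require that GENP be likely to be numerically safe for each real input with $\kappa\le(\ln n)^{O(1)}$.
\end{corollary}

Pre-processing by the pair of claim (i) takes at most $4n^2\log^*n+O(n^2)$ flops, versus order $n^2\log n$ for circulant multipliers applied by means of FFT. It is essential to multiply on both sides (see Remark \ref{reone}).

\subsection{Earlier work and our techniques}

Numerical safety of GENP was proved for dense Gaussian multipliers in \cite{PQY15} and \cite{PZ15}. Its growth factor was estimated for two Haar orthogonal multipliers in \cite{DGR23} and, with the optimal exponent, for one such multiplier in \cite{U26}. Those numerical bounds are much smaller than (\ref{eqmain}), but the multipliers have $n^2$ nonzero entries.

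Sparse multipliers for exact computations go back to Wiedemann \cite{W86}. They have order $n\log n$ or $n\log^2n$ nonzero entries, depending on the task (see also \cite{CEKSTV02} and \cite{E16}). Cheung, Kwok and Lau \cite{CKL13} preserve rank by using $O(n)$ nonzero entries, for one prescribed rank and with oversampling. GENP allows no oversampling and involves all $n$ block sizes at once. Sparse {\em additive} perturbations are studied in \cite{SSZ24}, with $n$ times a power of $\log n$ nonzero entries and a quasi-polynomial condition number. The perturbation of \cite{CDDR26} yields the condition number $O(n)$ from $O(n)$ random numbers, but it has a dense component, and its guarantee concerns the whole matrix. We know of no earlier superlinear lower bound for our problem and of no earlier universal pair having $o(n\log n)$ nonzero entries.

We borrow several ideas. Tower-spaced scales, which produce the function $\log^*$, are familiar from the study of superconcentrators and codes of bounded depth \cite{DDPW83}, \cite{P94}, \cite{GHKPV13}. The first half of the proof of Lemma \ref{ledetect} adapts the expander argument of \cite{BGIKS08} to the exponent $1/2$. We treat nearly sparse and spread vectors separately, as in \cite{RV08}, and classify sparse vectors by the decay of their coordinates, as in \cite{LLTTY19}. Bounds (\ref{eqminami}) are of the type of the Wegner and Minami estimates \cite{W81}, \cite{M96} (cf. also \cite{CC08}). We combine them with a counting argument on a tournament, which lets us handle columns having only a bounded number of random entries.

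\subsection{Organization of the paper}

The next section collects definitions and two probabilistic lemmas. In Section \ref{slow} we prove Theorem \ref{thlow}. In Section \ref{sgen} we generate our multipliers. Section \ref{scrit} supplies a criterion for a leading block to be well-conditioned. In Section \ref{sup} we verify it and thus prove Theorem \ref{thup}. Section \ref{sconc} states what remains open.

\section{Basic definitions and preliminary results}\label{sdef}

\subsection{Matrices and vectors}

\begin{enumerate}
\item Throughout, $n$ is sufficiently large, $\ell=\ln n$, and $[k]=\{1,\dots,k\}$.
\item $W_{k,l}$ is the $k\times l$ leading block of a matrix $W$. $W[J,J']$ is its submatrix with row set $J$ and column set $J'$. $u_J$ is the restriction of a vector $u$ to $J$.
\item $\|\cdot\|$ is the Euclidean or the spectral norm, and $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ are the singular values of $W$. Recall that $\|W\|^2$ is at most the largest absolute row sum of $W$ times its largest absolute column sum.
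\item A vector is {\em $s$-sparse} if it has at most $s$ nonzero coordinates. $x^*(j)$ is the $j$th largest absolute value of a coordinate of $x\in\mathbb R^k$, and $x^*(j)=0$ for $j>k$.
\item For $0<\delta\le1$, any set of unit vectors in a $k$-dimensional space contains a $\delta$-net of itself having at most $(3/\delta)^k$ elements.
\end{enumerate}

\subsection{Gaussian vectors and random samples}

\begin{lemma}\label{leball}
Let $\xi$ be a Gaussian vector with any mean, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance matrix. Suppose that $\sum_{j>r}\lambda_j\ge\delta^2$ for a positive integer $r$ and $\delta>0$. Then $\Pr\{\|\xi\|\le\eta\delta\}\le(2\eta)^r$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Write $\bar\lambda=\delta^2/r$ and $f(\lambda)=\ln(1+\lambda/(\eta^2\bar\lambda))$. Then $\sum_jf(\lambda_j)\ge rf(\bar\lambda)$. This is clear if $\lambda_r\ge\bar\lambda$, and otherwise concavity yields $f(\lambda_j)\ge\lambda_jf(\bar\lambda)/\bar\lambda$ for all $j>r$. Integration in the eigenbasis gives
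$$\mathbb E\exp\Big(-\frac{\|\xi\|^2}{2\eta^2\bar\lambda}\Big)\le\exp\Big(-\frac12\sum_jf(\lambda_j)\Big)\le\eta^r.$$
By Markov's inequality the probability is at most $e^{r/2}\eta^r$.
\end{proof}

\begin{lemma}\label{lesample}
Let $\lambda_1,\dots,\lambda_n\in[0,1]$ have sum $\lambda$. Let $J$ be the set of the outcomes of $m\le n$ independent uniform draws from $[n]$. Then $\sum_{a\in J}\lambda_a\ge m\lambda/(4n)$, except with a probability at most $\exp(-m\lambda/(16n))$.
\end{lemma}

\begin{proof}
Let $\xi_j\in[0,1]$ be the increase of the sum at the $j$th draw, but set $\xi_j=1$ if the target $m\lambda/(4n)\le\lambda/2$ has been reached earlier. Given the past, $\xi_j$ has mean at least $\lambda/(2n)$, and so $e^{-\xi_j}$ has mean at most $\exp(-(1-1/e)\lambda/(2n))$. Failure implies that $\sum_j\xi_j<m\lambda/(4n)$. Apply Markov's inequality to $\exp(-\sum_j\xi_j)$.
\end{proof}

\section{Too sparse multipliers fail for some permutation matrices}\label{slow}

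We split the indices into about $\log^*n$ intervals and show that every interval requires nearly $2n$ nonzero entries of its own.

\begin{proof}[Proof of Theorem \ref{thlow}]
By averaging, it is sufficient to fix $F$ and $H$ and to prove the bound for a uniformly random permutation matrix $P$.

Write $q_1=40$ and $q_{t+1}=\exp(q_t^2)$. By induction, $4q_t^2\le T_{t+2}$, and so $q_{t+1}\le\ell$ for $1\le t\le\log^*n-5$. For these $t$ consider the disjoint intervals $\{j:~n/q_{t+1}<j\le n/q_t\}$. Charge to each interval the nonzero entries of the corresponding rows of $F$ and columns of $H$. Since $\sum_t2/q_t<1$, some interval $X$ is charged fewer than $(2-2/q_t)n$ entries. Write $q=q_t$, $q'=q_{t+1}$, and $k=\lfloor n/q\rfloor$.

By transposing if necessary, assume that the rows of $F$ indexed by $X$ have fewer than $(1-1/q)n$ nonzero entries. Let $Z$ be the set of the indices $a$ such that the $a$th column of $FP$ vanishes on $X$. It is a uniformly random subset of $[n]$ of a fixed cardinality exceeding $n/q$. Let $Z'$ include each index independently with probability $1/(2q)$. We can couple the two sets so that $Z'\subseteq Z$ whenever $|Z'|\le|Z|$, which fails with probability $O(q/n)$.

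We have $|X|\ge n/(2q)$, and the columns of $H$ indexed by $X$ have fewer than $2n$ nonzero entries. Hence at least $n/(4q)$ of these columns have at most $8q$ nonzero entries each. Call them {\em light}. Call a row of $H$ {\em heavy} if it has more than $\sqrt n$ nonzero entries in the light columns. There are at most $2\sqrt n$ heavy rows. For a light column $j$, let $S_j$ be its support with the heavy rows removed. Let $\chi$ count the light columns such that $S_j\subseteq Z'$. Since $q\ge40$,
$$\mathbb E\chi\ge\frac n{4q}(2q)^{-8q}\ge\frac{4n}{q'}.$$
Disjoint sets $S_j$ define independent events, and every set $S_j$ meets at most $8q\sqrt n$ of these sets. Therefore $\chi$ has variance at most $8qn^{3/2}$. By Chebyshev's inequality, $\chi\ge2n/q'$ except with a probability at most $2\ell^3/\sqrt n$.

Suppose that $\chi\ge2n/q'$ and $Z'\subseteq Z$, and truncate all columns to their first $k$ coordinates. If $a\in Z$, then the $a$th column of $FP$ is supported on the first $\lfloor n/q'\rfloor$ coordinates. Hence the $\chi$ counted columns of $FPH$ lie in the span of these coordinate vectors and of the columns of $FP$ indexed by the heavy rows. This span has dimension at most $n/q'+2\sqrt n<\chi$, and so the block $(FPH)_{k,k}$ is singular.
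\end{proof}

\begin{remark}\label{reone}
A single multiplier must be denser. If the $j$th column of $H$ has $c_j$ nonzero entries, then for a random $P$ the last column of $(PH)_{j,j}$ is nonzero with a probability at most $jc_j/n$. Hence safety with a probability at least $1/2$ for every $P$ requires $\mathbb Ec_j\ge n/(2j)$ for all $j$. Already this crude argument gives $\mathbb E\nnz(H)\ge\frac12n\ln n$.
\end{remark}

\section{Generation of sparse multipliers}\label{sgen}

Fix the constants
$$D=2000,\qquad\theta=9\cdot2^{10}D,\qquad\gamma=10^{-6}.$$
Next fix a sufficiently large constant $q_*\ge1000^{10}$, and then a constant integer $d_0$, sufficiently large in terms of $q_*$. We prove both claims of Theorem \ref{thup} together. They differ only in a parameter $\beta$ and a set $\mathcal B$:
$$
\begin{array}{lll}
\text{claim (i):}&\beta=\ell^{10},&\mathcal B=\{q_*,\beta\};\\
\text{claim (ii):}&\beta=n^{1/10},&\mathcal B=\{q_*\}\cup\{\beta^{2^{-j}}:~j=0,1,\dots,~\beta^{2^{-j}}\ge2q_*\}.
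\end{array}
$$
For $b\in\mathcal B$ write
$$Q_b=\{j:~n/(2b)<j\le n/b\},\qquad s_b=\lfloor n/(\theta b)^2\rfloor.$$
The sets $Q_b$ are disjoint, and $|Q_b|\ge n/(3b)$.

\subsection{Three basic families}

\begin{lemma}\label{leexp}
For every $b\in\mathcal B$ there is a set of positions in $[n]\times Q_b$, with $D$ positions in each row, such that

(i) every column has at most $10Db$ positions, at most $5D$ of which lie in the rows indexed by $Q_b$, and

(ii) the positions of any $m\le s_b$ rows occupy at least $0.9Dm$ columns.
\end{lemma}

\begin{proof}
Choose $D$ disjoint groups of $2g$ columns in $Q_b$, where $g=\lfloor|Q_b|/(2D)\rfloor\ge|Q_b|/(3D)$. Process the rows one by one, beginning with those in $Q_b$. In every group let the current row pick uniformly one of the $g$ columns that have been picked least often. After $m$ rows no column has been picked more than $m/g+1$ times, and this implies claim (i).

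Fix $m\le s_b$ rows. Given the past, each of their $Dm$ picks repeats an earlier pick of these rows with a probability at most $m/g\le9Dbm/n$. Hence at least $Dm/10$ repetitions occur with a probability at most
$$2^{Dm}(9Dbm/n)^{Dm/10}=(\theta bm/n)^{200m}\le(m/n)^{100m}.$$
There are at most $(en/m)^m$ sets of $m$ rows, and $\sum_{m\le s_b}(e(m/n)^{99})^m<1$. So some outcome satisfies claim (ii).
\end{proof}

All random choices below are independent, and all unspecified entries are 0.

\medskip
{\bf FAMILY 1.} {\em Expander blocks} $E_b$, $b\in\mathcal B$. Fix the positions of Lemma \ref{leexp}. Fill each position in row $a$ with a uniform variable on $[\omega_a,2\omega_a]$, where $\omega_a=1/(20D)$ for $a\in Q_b$ and $\omega_a=\beta^{-2}$ otherwise.

\medskip
{\bf FAMILY 2.} {\em Covering layers} $L_\nu$, $\nu=1,\dots,\log^*n$. Write
$$h_\nu=\min\{(1000\,T_\nu)^{10},\ell^{10}\}.$$
Row $a$ of $L_\nu$ has a single standard Gaussian entry, in column $1+(a\bmod\lfloor n/h_\nu\rfloor)$. Thus a column has at most $2h_\nu$ such entries.

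\medskip
{\bf FAMILY 3.} {\em Sampling layers} $R_i$, $0\le i\le\log_2n$. Write $d_i=\lceil2^{0.9i}\rceil$ for $i\ge1$. For every column $j\le n/2^i$ make $d_i$ independent uniform draws of a row index, and put a standard Gaussian entry at each position obtained.

\subsection{The multipliers, their sparsity and norms}

Define
\begin{equation}\label{eqH}
H=I_n+\sum_{b\in\mathcal B}E_b+G,\qquad G=\beta^{-3}\Big(\sum_\nu L_\nu+\sum_i2^{-i}R_i\Big),
\end{equation}
and let $F^T$ be an independent copy of $H$. Since $\sum_id_i2^{-i}=O(1)$, we always have
$$\nnz(H)\le n\log^*n+Dn|\mathcal B|+O(n).$$
This gives the sparsity bounds in both claims of Theorem \ref{thup}.

Call $H$ {\em regular} if all its standard Gaussian variables have absolute values at most $\ell$ and if no row contains more than $\ell^2$ of them. This property does not involve the blocks $E_b$. It holds with a probability at least $1-n^{-10}$, because the sampling layers make only $O(n)$ uniform draws.

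For a regular $H$, all absolute row and column sums of $G$ are at most $\beta^{-3}\ell^{12}\le1/8$, and
\begin{equation}\label{eqhalf}
\sum_j|G_{aj}|^{1/2}\le\ell^{5/2}\beta^{-3/2}\le\beta^{-1}\quad\text{for every row }a.
\end{equation}
The disjoint diagonal blocks $E_b[Q_b,Q_b]$ have row sums at most $1/10$ and column sums at most $1/2$, and so their norms are below $1/4$. The rest of $\sum_bE_b$ has row and column sums $O(1/\beta)$. Therefore
\begin{equation}\label{eqnorm}
\|H-I_n\|\le1/2\quad\text{if $H$ is regular.}
\end{equation}

\begin{remark}
In the case of claim (i), a row of $H$ has at most $\log^*n+O(1)$ nonzero entries on the average, and so does a column of $F$. Hence $\mathbb E\nnz(FAH)\le(\log^*n+O(1))^2\nnz(A)$. We make no claim about the fill-in during elimination.
\end{remark}

\subsection{Expander blocks and subspaces of small dimension}

\begin{lemma}\label{ledetect}
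Fix $b\in\mathcal B$ and at most $n^{s_b}$ subspaces of $\mathbb R^n$, each of dimension at most $s_b$. Fix the layers so that $H$ is regular. Then, with a probability at least $1-n^{-10}$, all vectors $u$ of these subspaces satisfy
$$\|u^TH[[n],Q_b]\|\ge n^{-7}\|u\|.$$
\end{lemma}

\begin{proof}
Write $s=s_b$ and $\bar H=H[[n],Q_b]$. At first let $z$ be an $s$-sparse vector. Write $t_a=(\omega_a|z_a|)^{1/2}$, and order the support of $z$ so that $t_a$ does not increase. Call a position of $E_b$ in one of these rows a {\em repetition} if an earlier one of them has a position in the same column. By Lemma \ref{leexp} the first $m$ rows contain at most $Dm/10$ repetitions, for every $m$. Summation by parts shows that the sum of $t_a$ over all repetitions $(a,j)$ is at most $\frac D{10}\sum_at_a$. The function $|\cdot|^{1/2}$ is subadditive, and so
$$\sum_{j\in Q_b}|(z^TE_b)_j|^{1/2}\ge\Big(1-\frac{1+\sqrt2}{10}\Big)D\sum_at_a\ge\frac34D\sum_at_a.$$
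By (\ref{eqhalf}), the sum $\sum_{j\in Q_b}|(I_n+G)_{aj}|^{1/2}$ is at most $2$ for $a\in Q_b$ and at most $\beta^{-1}$ otherwise. In both cases it is at most $D\omega_a^{1/2}/4$. Hence $\sum_j|(z^T\bar H)_j|^{1/2}\ge\frac D2\sum_at_a$. Since $\omega_a\ge1/n$, we obtain
\begin{equation}\label{eqrip}
\|z^T\bar H\|\ge n^{-3}z^*(1).
\end{equation}

Now fix a unit vector $u$. If $u^*(s)<n^{-5}$, then apply (\ref{eqrip}) to its $s$ largest coordinates and obtain $\|u^T\bar H\|\ge n^{-3.5}-2n^{-4.5}\ge3n^{-7}$.

Otherwise $s$ rows have $|u_a|\ge n^{-5}$, and their positions occupy at least $1800s$ columns. The corresponding coordinates of $u^T\bar H$ are independent and have densities at most $n^6$. Hence $\|u^T\bar H\|<3n^{-7}$ with a probability at most $(6/n)^{1800s}$.

The unit spheres of all our subspaces have an $n^{-7}$-net of at most $n^{9s}$ points. Take a union bound over this net, and pass to all unit vectors by using the bound $\|\bar H\|\le2$.
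\end{proof}

\section{A criterion for a leading block to be well-conditioned}\label{scrit}

The next theorem reduces a square problem to two rectangular ones.

\begin{theorem}\label{thcrit}
Fix $k\le n$, a real $k\times n$ matrix $W$, sets $\N(1),\dots,\N(k)\subseteq[n]$, an integer $p\ge1$, and numbers $B,\kappa\ge1$. Write $\N(X)=\bigcup_{j\in X}\N(j)$. Let an $n\times k$ matrix $\bar H$ have independent entries, and let $\bar H_{aj}$ be Gaussian with a standard deviation at least $n^{-2}$ whenever $a\in\N(j)$. Write $M=W\bar H$ and consider the following conditions.

(a) $\|x\|\le B\|Mx\|$ for all $(2p-2)$-sparse vectors $x$.

(b) $\|z\|\le B\big(\|M^Tz\|+\|(W^Tz)_{\N(X)}\|\big)$ for all vectors $z$ and all $X\subseteq[k]$ with $|X|=p$.

\noindent
Outside an event of a probability at most $2n^{-6}$, conditions (a), (b), and $\|M\|\le4\kappa$ together imply that $M$ is nonsingular and $\|M^{-1}\|\le\kappa B^2n^{15}$.
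\end{theorem}

\begin{proof}
By Fubini's theorem we can fix $0<\delta<1/(\kappa B^2n^{15})$ such that $f=\det(M+\delta I_k)\ne0$ almost surely. Write $Z=(M+\delta I_k)^{-1}$, $V=ZW$, and $\Lambda=n^{12}$. The polynomial $f$ is affine in each entry of $\bar H$. Its derivatives in these entries satisfy
$$\frac{\partial_{aj}f}f=V_{ja},\qquad\frac{\partial_{aj}\partial_{cl}f}f=V_{ja}V_{lc}-V_{jc}V_{la}\quad(j\ne l).$$
An affine function $\psi$ of a Gaussian variable with a standard deviation at least $n^{-2}$ satisfies $\Pr\{|\psi'|>\Lambda|\psi|\}\le n^2/\Lambda$. Apply this bound to $f$ and to each $\partial_{aj}f$, with all the other variables fixed. Outside an event of a probability at most $2n^{-6}$ we obtain
\begin{equation}\label{eqminami}
|V_{ja}|\le\Lambda\quad\text{and}\quad|V_{jc}V_{la}|\le2\Lambda^2\qquad\text{for all }j,l\in[k],~a\in\N(j),~c\in\N(l).
\end{equation}

Draw an arc $j\rightarrow l$ if $|V_{jc}|\le2\Lambda$ for all $c\in\N(l)$. By (\ref{eqminami}) every index has a loop, and any two indices are joined in at least one direction. Let $Y$ be the set of the indices having fewer than $p$ outgoing arcs. Counting the arcs within $Y$ gives $|Y|(|Y|+1)/2\le|Y|(p-1)$, and so $|Y|\le2p-2$.

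Let $z^T$ be the $j$th row of $Z$ for $j\notin Y$. Apply (b) to a set $X$ of $p$ indices $l$ such that $j\rightarrow l$. Since $z^TM=e_j^T-\delta z^T$, we obtain $\|z\|\le B(1+\delta\|z\|+2\Lambda\sqrt n)$, and hence $\|z\|\le6B\Lambda\sqrt n$.

Next let $x=x'+x''$ be a column of $Z$, with $x'$ supported on $Y$ and $x''$ on its complement. We have shown that $\|x''\|\le6B\Lambda n$, while (a) gives $\|x'\|\le B(1+\delta\|x\|+4\kappa\|x''\|)$. Thus $\|x\|\le62\kappa B^2\Lambda n$ and $\|Z\|\le62\kappa B^2n^{13.5}$. Finally, $\sigma_k(M)\ge1/\|Z\|-\delta\ge1/(\kappa B^2n^{15})$.
\end{proof}

\section{GENP with sparse two-sided pre-processing}\label{sup}

\subsection{The setting}

Scale $A$ so that $\|A^{-1}\|=1$ and $\|A\|=\kappa$. Fix $k$ and write
$$M=F_{k,n}AH_{n,k},\qquad q=n/k,\qquad\rho=q^{1/10},\qquad i=\lfloor\log_2q\rfloor,\qquad w=\beta^{-3}/q.$$
In this section ``likely'' means ``with probability $1-O(n^{-6})$'', uniformly in $A$ and $k$.

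For $Y\subseteq[k]$, let $\N_H(Y)$ be the set of the rows in which some covering layer or one of the layers $R_0,\dots,R_i$ has a Gaussian entry in a column of $Y$. Define $\N_F(Y)$ in the same way for the matrix $F^T$. Given the expander blocks and all positions, the entries of $H$ are independent Gaussian variables, possibly of variance 0. For $a\in\N_H(\{j\})$, the standard deviation of $H_{aj}$ is at least $w\ge n^{-2}$. Hence, having also fixed $F$, we can apply Theorem \ref{thcrit} to $W=F_{k,n}A$, $\bar H=H_{n,k}$, and $\N=\N_H$. It remains to prove that (a) and (b) are likely, for suitable $p$ and $B$.

Both $H$ and $F^T$ are likely to be regular. Then $F$, $H$, and their inverses have norms at most 2, and $\|M\|\le4\kappa$. We use these bounds on the intersection of our likely events; we do not condition on regularity when we use the Gaussian distribution. All our estimates also hold for $M^T$, because $(H^T,F^T)$ has the same distribution as $(F,H)$.

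Suppose that $b\in\mathcal B$ and $b\ge q$, so that $Q_b\subseteq[k]$. Apply Lemma \ref{ledetect} to $F^T$ and to the subspaces spanned by $s_b$ columns of $AH_{n,k}$. It follows that likely
\begin{equation}\label{eqstart}
\|Mx\|\ge\tfrac12n^{-7}\|x\|\quad\text{for all $s_b$-sparse vectors }x.
\end{equation}

\subsection{Large leading blocks}

\begin{lemma}\label{lelarge}
If $q\le q_*$, then (a) and (b) are likely for $p=\lfloor s_{q_*}/2\rfloor$ and $B=n^8$.
\end{lemma}

\begin{proof}
Condition (a) follows from (\ref{eqstart}). The draws of $R_0$ in $p$ given columns miss $p$ given rows with a probability at most $\exp(-d_0p^2/n)$. The ratio $p/n$ exceeds a positive constant, and so this probability is at most $8^{-n}$ if $d_0$ is large. Hence it is likely that, for all $X$ with $|X|=p$, fewer than $p$ rows lie outside $\N_H(X)$.

Write $v=A^TF_{k,n}^Tz=v'+v''$, with $v'$ supported on $\N_H(X)$ and $v''$ on its complement. By Lemma \ref{ledetect} for $H$ and the coordinate subspaces of dimension $p$, it is likely that for all $z$ and $X$
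$$n^{-7}\|v''\|\le\|H_{n,k}^Tv''\|\le\|M^Tz\|+2\|v'\|.$$
Since $\|z\|\le2\|v\|$, this implies (b).
\end{proof}

In the next three subsections we assume that $q>q_*$. Thus $\rho$ exceeds any absolute constant that we need, and $\rho^9/2\le d_i\le2\rho^9$.

\subsection{The submatrices of the input selected by the multipliers}

Call a pair of sets $X,Y\subseteq[k]$ {\em admissible} if
$$|X|\ge\gamma k,\qquad k-|X|\le\rho^3|Y|,\qquad\rho|Y|\ge\ell.$$
The following lemma is the only place where we need the covering layers.

\begin{lemma}\label{lepairs}
It is likely that every admissible pair satisfies
\begin{equation}\label{eqpairs}
\sum_{j>r'}\sigma_j^2\big(A[\N_F(X),\N_H(Y)]\big)\ge r'\qquad\text{for }r'=\lceil\rho^7|Y|\rceil.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lesample}, with all weights 1, to the draws of the layer $R_i$ of $F^T$. Except with a probability at most $2^k\exp(-\gamma n/(32\rho))\le n^{-10}$,
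\begin{equation}\label{eqcover}
|\N_F(X)|\ge d_i|X|/4\ge\gamma n/(8\rho)\quad\text{whenever }|X|\ge\gamma k.
\end{equation}
Fix positions in $F$ that satisfy (\ref{eqcover}), and fix an admissible pair. Write $J=\N_F(X)$ and $J'=\N_H(Y)$. Factor $A[J,[n]]=SU^T$, where $U$ is an $n\times|J|$ matrix with orthonormal columns and $\|S^{-1}\|\le1$. Let $\lambda_a\in[0,1]$ be the squared norm of the $a$th row of $U$, so that $\sum_a\lambda_a=|J|$.

The singular values of $A[J,J']$ dominate those of the submatrix formed by the rows $J'$ of $U$. The latter are at most 1, and their squares sum to $\sum_{a\in J'}\lambda_a$. So it is sufficient to prove that
\begin{equation}\label{eqmass}
\sum_{a\in J'}\lambda_a\ge2r'.
\end{equation}
The set $J'$ contains the outcomes of $m=d_i|Y|\le n$ independent uniform draws. Write $\varphi=\ln(k/|Y|)$. We claim that (\ref{eqmass}) fails with a probability at most $\exp(-\rho^5|Y|(1+\varphi))$.

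{\em Case 1: $\varphi\le\rho$.} By Lemma \ref{lesample} and (\ref{eqcover}), the sum in (\ref{eqmass}) is at least $\gamma\rho^8|Y|/64\ge2r'$, except with a probability at most $\exp(-\gamma\rho^8|Y|/256)$. The claim follows.

{\em Case 2: $\varphi>\rho$.} Then $\rho<\ell$, and so there is a least $\nu$ such that $h_\nu>q$. It satisfies $1000\,T_{\nu-1}\le\rho$, whence
$$\ln h_\nu\le10\ln1000+10\,T_{\nu-1}\le\rho/10.$$
The layer $L_\nu$ of $F^T$ lies in the first $k$ columns and meets every row. Therefore $n-|J|\le2h_\nu(k-|X|)\le2e^{\rho/10}\rho^3|Y|$. At most $2(n-|J|)$ indices have $\lambda_a<1/2$. Call a draw {\em wasted} if it gives such an index or repeats an earlier one of our $m$ draws. Given the past, a draw is wasted with a probability at most
$$(4e^{\rho/10}\rho^3+2\rho^9)|Y|/n\le e^{-\varphi/2}/4.$$
Hence at least $m/2$ draws are wasted with a probability at most $2^m(e^{-\varphi/2}/4)^{m/2}\le\exp(-\rho^9|Y|\varphi/8)$. Otherwise the sum in (\ref{eqmass}) is at least $m/4\ge2r'$. The claim follows again.

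There are at most $\exp(2\rho^3|Y|(1+\varphi))$ admissible pairs with a given $|Y|$. Since $\rho|Y|\ge\ell$, a union bound completes the proof.
\end{proof}

\begin{corollary}\label{coball}
Fix the expander blocks and positions that satisfy Lemma \ref{lepairs}. Fix an admissible pair $(X,Y)$ and a vector $x\in\mathbb R^k$ such that $|x_j|\ge\alpha>0$ for $j\in Y$. Then, for $0<\eta\le1/2$,
$$\Pr\big\{\|(AH_{n,k}x)_{\N_F(X)}\|\le\eta w\alpha|Y|^{1/2}\big\}\le(2\eta)^{\rho^7|Y|}.$$
\end{corollary}

\begin{proof}
The coordinates of $H_{n,k}x$ are independent Gaussian variables, with variances at least $w^2\alpha^2$ on $\N_H(Y)$. So the covariance matrix of our vector dominates $w^2\alpha^2\bar A\bar A^T$ for $\bar A=A[\N_F(X),\N_H(Y)]$. Combine (\ref{eqpairs}) with Lemma \ref{leball}, and recall that $r'\ge|Y|$.
\end{proof}

\subsection{Sparse vectors}

Write $m=\lfloor2\gamma k\rfloor$ and $K=(\kappa q\beta)^{10}$. If $q\ge\beta$, let $y_0=1$; then $\rho\ge\ell$. If $q<\beta$, let $y_0=s_b$ for the least $b\in\mathcal B$ such that $b\ge q$. Here $b=\beta$ for claim (i) of Theorem \ref{thup} and $b\le4q^2$ for claim (ii). Hence, for $q<\beta$,
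\begin{equation}\label{eqratio}
k/y_0\le\beta^3\quad\text{for claim (i)},\qquad k/y_0\le q^4\quad\text{for claim (ii)}.
\end{equation}
In all cases
\begin{equation}\label{eqy0}
\rho y_0\ge\ell\quad\text{and}\quad k/y_0\le K^\rho.
\end{equation}
Write $y_t=y_0\lfloor\rho\rfloor^t$. Let $\tau$ be the largest $t$ such that $y_t\le m$, and let $\tau=0$ if $y_0>m$. Define
\begin{equation}\label{eqB}
B_0=\kappa n^{19}K^{\tau+1}.
\end{equation}

\begin{lemma}\label{lesparse}
It is likely that $\|x\|\le B_0\|Mx\|$ for all $m$-sparse vectors $x$.
\end{lemma}

\begin{proof}
We only need to consider $m$-sparse unit vectors $x$ such that $\|Mx\|\le n^{-8}$. They satisfy
\begin{equation}\label{eqx0}
x^*(y_0)\ge n^{-9}/\kappa.
\end{equation}
This is clear if $y_0=1$. Otherwise, if (\ref{eqx0}) failed, then (\ref{eqstart}) applied to the $y_0$ largest coordinates of $x$ would give $\|Mx\|\ge n^{-7}/4-4n^{-8.5}>n^{-8}$. In particular we can assume that $y_0\le m$.

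{\em Step 1: choice of a scale.} Write $K_t=Kn^{5\cdot2^{-t}}$ for $t\ge-1$, so that $K_{t-1}\le K_t^2$. Write $\mu_t=\sqrt{y_t}\,x^*(y_t)$, which vanishes for $t>\tau$. Choose $t\in\{0,\dots,\tau\}$ that maximizes $\mu_tK_0\cdots K_{t-1}$. Then
\begin{equation}\label{eqmu}
\mu_s\le K_s\cdots K_{t-1}\,\mu_t\quad(s\le t),\qquad\mu_s\le\frac{\mu_t}{K_t\cdots K_{s-1}}\quad(s>t).
\end{equation}
Let $y=\min\{y_{t+1},m\}$. After the $y$ largest coordinates of $x$ are removed, the remainder has norm at most $\sum_{s>t}\sqrt{y_{s+1}}\,x^*(y_s)\le2\sqrt\rho\,\mu_t/K_t$.

{\em Step 2: rounding.} Keep the $y$ largest coordinates of $x/\mu_t$ and round them away from 0 to multiples of $\Delta=1/(K_t\sqrt y)$. We obtain a $y$-sparse vector $x'=\Delta v$, $v\in\mathbb Z^k$, such that
\begin{equation}\label{eqround}
\|x/\mu_t-x'\|\le3\sqrt\rho/K_t,\qquad(x')^*(y_t)\ge y_t^{-1/2}.
\end{equation}
Rank the coordinates of $x$ by decreasing absolute value, and put $y_{-1}=0$. Let the rank of $x_j$ lie in $(y_{s-1},y_s]$, where $0\le s\le t+1$. For $s\ge1$, bounds (\ref{eqmu}) give
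$$\frac{|x_j|}{\mu_t\Delta}\le K_{s-1}\cdots K_t\,\rho^{(t+2-s)/2}\le(K_{s-1}\cdots K_t)^{3/2}.$$
The last bound also holds for $s=0$, because $|x_j|\le1$ and $\sqrt y/\mu_0\le K_{-1}$ by (\ref{eqx0}). Therefore
$$1+|v_j|\le(K_{s-1}\cdots K_t)^2\le K_t^{2^{t-s+3}}.$$
Since $y_s\le4^{s-t}y_t$ for $s\le t$, it follows that
\begin{equation}\label{eqprod}
\prod_j(1+|v_j|)\le K_t^{4y+16y_t}\le K_t^{20y}.
\end{equation}

Let $\mathcal V_t$ be the nonrandom set of all $y$-sparse vectors $x'=\Delta v$, $v\in\mathbb Z^k$, that satisfy (\ref{eqprod}) and the second bound in (\ref{eqround}). Since $\sum_{c\in\mathbb Z}(1+|c|)^{-2}<3$,
$$|\mathcal V_t|\le\binom ky3^yK_t^{40y}\le K_t^{41\zeta}\qquad\text{for }\zeta=y\Big(1+\frac{\ln(k/y)}{\ln K}\Big).$$
Write $r=\lceil2000\zeta\rceil$. We need three estimates.
\begin{itemize}
\item $\zeta\le y\ln(ek/y)\le2\gamma k\ln(e/(2\gamma))$, and so $r\le k/2$.
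\item $\zeta\le2\rho y\le2\rho^2y_t$ by (\ref{eqy0}), and so $r\le\rho^3y_t$.
\item $K^\zeta=(Kk/y)^y\ge Kk\ge n$.
\end{itemize}

{\em Step 3: a fixed vector $x'\in\mathcal V_t$.} Condition as in Corollary \ref{coball}. Write $u=AH_{n,k}x'$ and $\eta=K_t^{-1/10}$, so that $2\eta\le K_t^{-1/20}$. Let $Y$ index the $y_t$ largest coordinates of $x'$. Every set $X$ with $|X|=k-r$ forms an admissible pair with $Y$. By (\ref{eqy0}) there are at most $(ek/y_0)^r\le K^{2\rho^4y_t}$ such sets. By Corollary \ref{coball},
\begin{equation}\label{equ}
\|u_{\N_F(X)}\|>\eta w\quad\text{for all $X$ with }|X|=k-r,
\end{equation}
except with a probability at most $K_t^{(2\rho^4-\rho^7/20)y_t}\le K_t^{-100\zeta}$.

Now fix $H$ satisfying (\ref{equ}) and use the Gaussian variables of $F$. The coordinates of $Mx'=F_{k,n}u$ are independent and Gaussian, and the $j$th one has variance at least $w^2\|u_{\N_F(\{j\})}\|^2$. By (\ref{equ}) any $k-r$ of these variances sum to at least $\eta^2w^4$. By Lemma \ref{leball}, $\|Mx'\|\le\eta^2w^2$ with a probability at most $(2\eta)^r\le K_t^{-100\zeta}$.

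{\em Step 4: all vectors.} For each $t$, a union bound over $\mathcal V_t$ leaves a failure probability at most $2K_t^{-59\zeta}\le2n^{-59}$. So it is likely that $\|Mx'\|>w^2K_t^{-1/5}$ for all $t\le\tau$ and all $x'\in\mathcal V_t$. Then (\ref{eqround}) and the choice of $K$ imply that
$$\|Mx\|/\mu_t\ge w^2K_t^{-1/5}-12\kappa\sqrt\rho/K_t\ge1/K_t.$$
Finally, by (\ref{eqmu}) and (\ref{eqx0}), $\|Mx\|\ge\mu_0/(K_0\cdots K_t)\ge1/B_0$.
\end{proof}

\subsection{Spread vectors}

\begin{lemma}\label{lesmall}
If $q>q_*$, then (a) and (b) are likely for $p=\lceil\gamma k\rceil$ and $B=B_0^3$.
\end{lemma}

\begin{proof}
Since $2p-2\le m$, Lemma \ref{lesparse} implies (a). To prove (b), consider a unit vector $z$. We can assume that $\|M^Tz\|\le1/(4B_0)$. Then $z^*(p)\ge\alpha$ for $\alpha=1/(32\kappa B_0\sqrt n)$. Indeed, otherwise $z$ lies within $\alpha\sqrt n$ of a $(p-1)$-sparse vector, and Lemma \ref{lesparse} for $M^T$ gives $\|M^Tz\|\ge1/(2B_0)-1/(8B_0)$.

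Write $\eta=w\alpha/\kappa\le n^{-19}$. In the set of all unit vectors with $z^*(p)\ge\alpha$, choose an $(\eta^2/4)$-net of at most $(12/\eta^2)^k$ points. Any two sets of cardinality $p$ form an admissible pair. By the transposed version of Corollary \ref{coball}, all points $z'$ of the net and all sets $X$ with $|X|=p$ satisfy
$$\|(A^TF_{k,n}^Tz')_{\N_H(X)}\|>\eta w\alpha=\kappa\eta^2,$$
except with a probability at most $2^k(12/\eta^2)^k(2\eta)^{\gamma\rho^7k}\le\eta$. Since $\|A^TF_{k,n}^T\|\le2\kappa$, the same norm for $z$ is at least $\eta^2/2$. By (\ref{eqB}), $2/\eta^2=2048\,\kappa^4nB_0^2/w^2\le B_0^3$, and (b) follows.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thup}]
The sparsity and norm bounds were proved in Section \ref{sgen}. By Theorem \ref{thcrit} and Lemmas \ref{lelarge} and \ref{lesmall}, for each $k$ it is likely that $M$ is nonsingular and
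$$\|M^{-1}\|\le\kappa n^{31}\quad\text{if }q\le q_*,\qquad\|M^{-1}\|\le\kappa n^{15}B_0^6\quad\text{if }q>q_*.$$
The failure probability for all $k$ together is $O(n^{-5})\le1/n$. By (\ref{eqB}) it remains to estimate $(\tau+1)\ln K$, where $\tau\le\ln(k/y_0)/\ln\lfloor\rho\rfloor$.

Consider claim (i), where $\beta=\ell^{10}$. If $q<\beta$, then $\tau=O(\ln\ell)$ by (\ref{eqratio}), and $\ln K=O(\ln\kappa+\ln\ell)$. If $q\ge\beta$, then $\tau+1=O(\ell/\ln q)$ and $\ln K=O(\ln\kappa+\ln q)$, while $\ln q\ge10\ln\ell$. In both cases
$$(\tau+1)\ln K=O(\ell+\ell\ln\kappa/\ln\ell),$$
and this proves (\ref{eqmain}).

Consider claim (ii), where $\beta=n^{1/10}$. Now $\tau=O(1)$. This follows from (\ref{eqratio}) if $q<\beta$ and from the bound $\rho\ge n^{1/100}$ otherwise. Since $\ln K=O(\ln(n\kappa))$, the claim follows.
\end{proof}

\section{Conclusions}\label{sconc}

A pair of sparse multipliers can make GENP safe for every nonsingular real input, and the least possible number of its nonzero entries is $2n\log^*n\pm O(n)$. The two proofs point to the same reason for this number: at each of about $\log^*n$ scales, each multiplier spends one entry per coordinate of the input.

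Two limitations remain. First, at the optimal sparsity our bound (\ref{eqmain}) is polynomial only for polylogarithmic $\kappa$. For $\kappa=n^{O(1)}$ it gives $n^{O(\log n/\log\log n)}$, and our polynomial bound uses $O(n\log\log n)$ nonzero entries. We do not know whether these additional entries are necessary. Second, we have not optimized the constants or the exponent $C$, and we report no numerical tests. With its present constants, construction (\ref{eqH}) is not meant for practical use.

\end{document}
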